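\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{{\bf X}}
\newcommand{\J}{{\bf J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Randomly initialized autoencoders:\\
exact amplification of finite perturbations\\ and sharp global edge-of-chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gaussian autoencoders of depth $L$ with ReLU or LeakyReLU activation of slope $\alpha$ and weight variance parameter $\sigma^2$, whose widths are proportional to the input dimension. Berlyand, Sarapin, Shmalo, Slavin and Sodin found their local edge-of-chaos (EoC) for ReLU in the large-depth limit, and bounded the global EoC from below. We sharpen both results.

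First, the largest amplification of an arbitrary perturbation of a given input has the same infinite-width limit as the norm of the Jacobian at that input. This holds at every finite depth, with or without biases, and the limit is explicit. Second, without biases, the supremum of the output norm over the unit sphere equals $(\sigma^2(1+\alpha^2)/2)^{L/2}$ up to a factor bounded independently of the depth. Hence the global EoC is $\frac{2}{1+\alpha^2}(1-\Theta(1/L))$.

The proofs use Gordon's min-max inequality, one layer at a time, to reduce the network to a recursion in two scalar variables.
\end{abstract}

\section{Introduction}

\subsection{Stability of autoencoders: under which perturbations?}

An autoencoder with $L$ layers of widths $n_1,\ldots,n_{L+1}$, where $n_1=n_{L+1}=N$, is the map
\begin{equation}\label{eq:AE}
\X=\Phi^{(L)}\circ\cdots\circ\Phi^{(1)}\colon\R^N\to\R^N,\qquad
\Phi^{(k)}(x)=\phi(W^{(k)}x+b^{(k)}).
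\end{equation}
Here $W^{(k)}$ is an $n_{k+1}\times n_k$ matrix, and $\phi(t)=\max\{t,\alpha t\}$, with $0\le\alpha<1$, acts on each coordinate. At initialization all parameters are independent. The entries of $W^{(k)}$ have law $N(0,\sigma^2/n_k)$, $\sigma>0$, and those of $b^{(k)}$ have law $N(0,\tilde\sigma^2)$, $\tilde\sigma\ge0$.

Mean-field theory \cite{Poole} follows an infinitesimal perturbation chosen independently of the weights. Each layer multiplies its mean square by
\begin{equation}
\chi=\gamma\sigma^2,\qquad \gamma=\frac{1+\alpha^2}{2},
\end{equation}
and the classical edge-of-chaos (EoC) is the point $\chi=1$. The \emph{worst} infinitesimal perturbation of an input $s$ is governed by the norm of the Jacobian $\J(s)$ of $\X$. The spectrum of this matrix was studied in \cite{PSG,Pastur,PS}. Perturbations of finite size are harder, since they switch neurons on and off in a way that depends on the weights.

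The closest work to ours is that of Berlyand, Sarapin, Shmalo, Slavin and Sodin \cite{BSSSS}, who introduced local and global EoC for autoencoders with proportional widths. Their Theorem~1.1 says that for ReLU
\begin{equation}\label{eq:old_loc}
\lim_{L\to\infty}\lim_{N\to\infty}L^{-1}\log\|\J(s)\|=\tfrac12\log\chi .
\end{equation}
Their Theorem~1.2 treats networks without biases by the Sudakov--Fernique inequality. It bounds $\|\X(s)\|$ by $(\sigma/\beta_\alpha^{(L)}+\eps)^L$ uniformly over unit inputs (nonnegative ones if $\alpha=0$). For networks with one narrow layer, $(\beta^{(L)}_\alpha)^2$ tends to $1$ if $\alpha=0$ and to $2/(3+\alpha^2)$ if $\alpha>0$. This bound exceeds the typical value $\chi^{L/2}$ by a factor exponential in $L$.

Uniform estimates are also known for Lipschitz constants of random ReLU networks with scalar output. The upper bound of \cite{Geuchen} is exponential in the depth. The sharp estimates of \cite{Dirksen} require the hidden width to exceed the input dimension by a factor of order $L^6\log(eL)$. The recovery theorem for compressive networks in \cite{MaPr} likewise requires a width ratio polynomial in $L$. Such assumptions exclude autoencoders, whose hidden layers are typically no wider than the input.

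We remove the exponential loss in \cite{BSSSS} entirely, leaving no factor that grows with $L$. We also compute exactly the effect of arbitrary perturbations of a given input.

Our main tool is Gordon's inequality \cite{Gordon85,Gordon88}. For a single layer, the way we use it is close to the Wasserstein radius bound of Montanari and Zhou \cite{MZ}. Gaussian min-max comparisons have been applied to deep random feature models in \cite{BPH} and to injectivity of deep ReLU networks in \cite{Stojnic}. Gaussian width was used to study random layers in \cite{GSB}. The new ingredients here are two scalar estimates, Lemmas~\ref{lem:step} and~\ref{lem:four}, which allow the comparison to be iterated without accumulating losses.

\subsection{Notation and main results}

Except in Corollary~\ref{cor:unif}, the depth is fixed as $N\to\infty$, and
\begin{equation}\label{eq:widths}
n_k/N\to c_k\in[c,C],\qquad c_*=\min_k c_k,
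\end{equation}
where $0<c\le1\le C$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $e^{-\tilde cN}$ for some $\tilde c>0$ and all large $N$. The rate $\tilde c$ may depend on all fixed parameters, including $L$. We write $t_\pm=\max\{\pm t,0\}$.

The worst-case amplification of a perturbation of the input $s$ is
\begin{equation}
\Lambda(s)=\sup_{s'\in\R^N,\ s'\ne s}\frac{\|\X(s')-\X(s)\|}{\|s'-s\|}.
\end{equation}
The point $s'$ may be at any distance from $s$ and may depend on all the weights. Clearly $\Lambda(s)\ge\|\J(s)\|$. Our first result shows that asymptotically there is equality. Put
\begin{equation}\label{eq:F}
F(y)=\frac14\Bigl[(1+\alpha^2)(1+2y)+\sqrt{(1-\alpha^2)^2(1+2y)^2+4\alpha^2}\,\Bigr],\qquad y\ge0,
\end{equation}
so that $F(y)=\frac12+y$ for ReLU, and
\begin{equation}\label{eq:mu}
\Psi(m)=\frac{1+m}{m}\prod_{k=2}^{L+1}F\Bigl(\frac m{c_k}\Bigr),\qquad
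\mu_L=\sigma^{2L}\min_{m>0}\Psi(m).
\end{equation}

\begin{theorem}\label{thm:loc}
Let $0\le\alpha<1$, $\tilde\sigma\ge0$ and $L\ge1$. Let $s=s_N\in\R^N$ be deterministic, and nonzero if $\tilde\sigma=0$. Then almost surely
\begin{equation}\label{eq:main_loc}
\lim_{N\to\infty}\Lambda(s)=\lim_{N\to\infty}\|\J(s)\|=\sqrt{\mu_L},
\end{equation}
and $\Lambda(s)\le\sqrt{\mu_L}+\eps$ w.o.p.\ for every $\eps>0$. As $L\to\infty$,
\begin{equation}\label{eq:mu_asymp}
\mu_L=\chi^L\Bigl(e\,p_\alpha\sum_{k=2}^{L+1}\frac1{c_k}+O(1)\Bigr),\qquad
p_\alpha=\frac{2(1+\alpha^4)}{(1+\alpha^2)^2},
\end{equation}
where the implied constant depends only on $\alpha,c,C$.
\end{theorem}

This contains \eqref{eq:old_loc}. The local EoC $\sigma^2_{L,\rm loc}$ of \cite{BSSSS} is the variance at which $\mu_L=1$. By Theorem~\ref{thm:loc}, at every finite depth it is also the exact threshold for contracting \emph{all} perturbations of a given input.

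Now let $\tilde\sigma=0$. Then the origin is a fixed point at which every neuron sits at the kink of $\phi$. This point behaves better than the others: the factor of order $L$ in \eqref{eq:mu_asymp} disappears. For $\Omega=\R^N$ or $\Omega=\R^N_+$, denote
\[
\|\X\|_\Omega=\sup_{s\in\Omega,\ \|s\|=1}\|\X(s)\|,\qquad
\rho_\ell(s)=\chi^{-\ell/2}\sqrt{\frac{N}{n_{\ell+1}}}\,
\bigl\|\Phi^{(\ell)}\circ\cdots\circ\Phi^{(1)}(s)\bigr\| .
\]

\begin{theorem}\label{thm:glob}
Let $0\le\alpha<1$ and $\tilde\sigma=0$. There are constants $K_\alpha$, depending only on $\alpha$, and $K'$, depending only on $\alpha,c,C$, such that for every $L\ge1$ the following hold w.o.p.
\begin{enumerate}
\item[(i)] For both choices of $\Omega$,
\begin{equation}\label{eq:main_glob}
\Bigl(1+\frac1{2c_2}\Bigr)\chi^L\ \le\ \|\X\|_\Omega^2\ \le\ \frac{K_\alpha}{c_*}\,\chi^L .
\end{equation}
\item[(ii)] For all $1\le\ell\le L$,
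\begin{equation}
\sup_{\|s\|=1}|\rho_L(s)-\rho_\ell(s)|\le\frac{K'}{\sqrt\ell}.
\end{equation}
\end{enumerate}
\end{theorem}

The dependence on $L$ in (i) is thus optimal. So is the dependence on $c_*$, as the case $c_2=c_*$ shows. Part (ii) says that the normalized output norm of every input is essentially decided in the first few layers.

Since $\|\X\|_\Omega$ is proportional to $\sigma^L$, w.o.p.\ there is exactly one variance $\sigma^2_{L,\rm glob}(N)$ at which it equals $1$. This is the finite-width version of the global EoC of \cite{BSSSS}. Taking $L$-th roots in \eqref{eq:mu_asymp} and \eqref{eq:main_glob} gives the following.

\begin{corollary}\label{cor:eoc}
We have
\[
\sigma^2_{L,\rm loc}=\frac2{1+\alpha^2}\Bigl(1-\frac{\log L}L+O\Bigl(\frac1L\Bigr)\Bigr),
\]
and, if $\tilde\sigma=0$, then w.o.p.
\[
\frac2{1+\alpha^2}\Bigl(\frac{K_\alpha}{c_*}\Bigr)^{-1/L}\le\sigma^2_{L,\rm glob}(N)\le
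\frac2{1+\alpha^2}\Bigl(1+\frac1{2c_2}\Bigr)^{-1/L}.
\]
\end{corollary}

Both thresholds therefore converge to the mean-field value. The global one does so at rate exactly $1/L$, and for large $L$ it lies \emph{above} the local one.

The bound of \cite{BSSSS} can also be used with $N$ fixed and $L\to\infty$. In that regime we can replace $\beta^{(L)}_\alpha$ by $\sqrt{2/(1+\alpha^2)}$.

\begin{corollary}\label{cor:unif}
Let $\tilde\sigma=0$ and $\eps>0$. There are $L_0,N_0,\tilde c>0$, depending only on $\eps,\alpha,c,C$, such that for all $L\ge L_0$, $N\ge N_0$ and all widths $cN\le n_k\le CN$,
\[
\PP\bigl\{\|\X\|_{\R^N}>(e^{\eps}\sqrt\chi)^L\bigr\}\le e^{-\tilde cNL}.
\]
\end{corollary}

\begin{remark}\rm
Identity \eqref{eq:main_loc} cannot be made uniform in $s$ as well as in $s'$. Take $L=1$ and $\alpha=\tilde\sigma=0$. On the nonempty open set where all coordinates of $W^{(1)}s$ are positive, the Jacobian is $W^{(1)}$. Its norm tends to $2\sigma$, whereas $\sqrt{\mu_1}=(1+2^{-1/2})\sigma$. In Theorem~\ref{thm:glob} we do not prove that $\|\X\|_\Omega$ converges as $N\to\infty$; the bounds apply to all its limit points.
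\end{remark}

\begin{remark}\rm
For ReLU and equal widths, $\mu_L$ is the spectral edge computed in \cite{PSG,BSSSS}. For unequal widths, \cite[Proposition~3.1]{BSSSS} has factors $1+2c_km$ where \eqref{eq:mu} gives $1+2m/c_k$. With $c_k=\lim n_k/N$ the reciprocals are needed, since $\mathrm{Tr}\,\J^T\J\sim\chi^LN$ and $\mathrm{rank}\,\J\le n_k$ force $\mu_L\ge\chi^L/c_k$. This does not affect \eqref{eq:old_loc}.
\end{remark}

In Section~2 we establish the comparison used for both theorems and prove Theorem~\ref{thm:glob}. Theorem~\ref{thm:loc} is proved in Section~3. Two auxiliary lemmas and Corollary~\ref{cor:unif} are proved in the Appendix.

\section{Proof of Theorem~\ref{thm:glob}}

\subsection{Auxiliary tools}

We call a vector or matrix \emph{standard} if its entries are i.i.d.\ $N(0,1)$.

\begin{theorem}[Gordon \cite{Gordon85}]\label{thm:gordon}
Let $(P_{ij})$ and $(Q_{ij})$ be finite centered Gaussian arrays. Suppose that $\E P_{ij}P_{ik}=\E Q_{ij}Q_{ik}$ for all $i,j,k$, and that $\E P_{ij}P_{lk}\ge\E Q_{ij}Q_{lk}$ whenever $i\ne l$. Then for all real $t_{ij}$,
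\[
\PP\Bigl(\bigcap_i\bigcup_j\{P_{ij}\ge t_{ij}\}\Bigr)\ge\PP\Bigl(\bigcap_i\bigcup_j\{Q_{ij}\ge t_{ij}\}\Bigr).
\]
\end{theorem}

We use it in the following form, a variant of the arguments in \cite{Gordon88,TOH}. The proof is in Appendix~A.

\begin{lemma}\label{lem:escape}
Let $G\in\R^{n'\times n}$, $g\in\R^n$, $h\in\R^{n'}$ be independent and standard, and let $\mathcal A\subset\R^n\times\R^{n'}$ be a countable union of compact sets. Then
\[
\PP\{\exists(v,y)\in\mathcal A:\ Gv=y\}\le
2\,\PP\bigl\{\exists(v,y)\in\mathcal A:\ \bigl\|y-\|v\|h\bigr\|\le(g,v)\bigr\}.
\]
\end{lemma}

We also use two standard facts. First, $\PP\{\|G\|>\sqrt n+\sqrt{n'}+t\}\le e^{-t^2/2}$. Second, by Chernoff's bound, the average of $n\asymp N$ i.i.d.\ variables with a fixed subexponential law is w.o.p.\ within any given $\eps$ of its mean.

\subsection{Outline of the proof}

To the signal at each layer we attach its norm $r$ and its overlap $w$ with an independent Gaussian vector. The overlap measures how far the choice of input can move the next preactivation away from a typical one.

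\begin{itemize}
\item \textbf{Step 1:} Show that, for all inputs at once, the norms follow a deterministic recursion of inequalities in $(r,w)$.
\item \textbf{Step 2:} Evaluate this recursion at the origin. The kink of $\phi$ makes $w$ decrease strictly.
\item \textbf{Step 3:} Show that each change of $\sqrt r$ is bounded by a multiple of the decrease of $\sqrt w$. The resulting sum over layers telescopes.
\item \textbf{Step 4:} Construct an input that gives the lower bound.
\end{itemize}

Step 1 allows biases and an arbitrary base point, as needed in Section~3. Steps 1--3 do not use the equalities $n_1=n_{L+1}=N$, except in the final conclusion.

\subsection{Step 1: Reduction to a scalar recursion}

Let $g_k\in\R^{n_k}$ be standard vectors, independent of each other and of the network. For a vector $v\in\R^{n_k}$ at layer $k$, put
\begin{equation}
r(v)=\frac{\|v\|}{\sqrt{n_k}},\qquad w(v)=\frac{|(g_k,v)|}{\sqrt{n_kN}}.
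\end{equation}
By the Cauchy--Schwarz inequality, for every $\delta>0$, w.o.p.
\begin{equation}\label{eq:CS}
w(v)\le(\sqrt{c_k}+\delta)\,r(v)\quad\text{for all }v\in\R^{n_k}.
\end{equation}

Fix a deterministic $s$. Let $x_1=s$, $z_k=W^{(k)}x_k+b^{(k)}$ and $x_{k+1}=\phi(z_k)$. For $s'\ne s$ define $x'_k$ in the same way, and set
\[
\tau=r(s'-s),\qquad v_k=v_k(s')=\frac{x'_k-x_k}{\sigma^{k-1}\tau}.
\]
Write $W^{(k)}=\sigma G^{(k)}/\sqrt{n_k}$ and $\psi_z(\eta)=\phi(z+\eta)-\phi(z)$. Positive homogeneity of $\phi$ gives, coordinatewise,
\begin{equation}\label{eq:v_rec}
v_{k+1}=\psi_{z_k/(\sigma^k\tau)}\bigl(G^{(k)}v_k/\sqrt{n_k}\bigr),\qquad r(v_1)=1.
\end{equation}
For an autoencoder,
\begin{equation}\label{eq:Lambda_v}
\Lambda(s)=\sigma^L\sup_{s'\ne s}r(v_{L+1}(s')).
\end{equation}

For $|\lambda|<1$ and real $z,\Delta,\zeta$, define
\begin{equation}\label{eq:S}
S_\lambda(z,\Delta,\zeta)=\sup_{\eta\in\R}\bigl\{2\zeta\psi_z(\eta)+\lambda\psi_z(\eta)^2-(\eta-\Delta)^2\bigr\}.
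\end{equation}
Let $I=[0,1)$ or $I=(-1,1)$. We call a continuous function $B$ on $I\times[0,\infty)^2$ a \emph{majorant} if
\begin{equation}\label{eq:majorant}
\E S_\lambda(z,\Delta,\zeta)\le B(\lambda,\theta,r)
\end{equation}
whenever $\lambda\in I$, $(z,\Delta)$ is a centered, possibly degenerate, Gaussian pair with $\E\Delta^2=r^2$, and $\zeta\sim N(0,\theta^2)$ is independent of this pair. In the \emph{homogeneous case} $s=0$, $\tilde\sigma=0$, all $z_k$ vanish, and we require \eqref{eq:majorant} only for $z=0$.

The next lemma is a uniform law of large numbers, proved in Appendix~B.

\begin{lemma}\label{lem:ulln}
Let $B$ be a majorant, and fix $\lambda\in I$, $\theta\ge0$ and $R,\delta>0$. Let $H\in\R^{n\times3}$ and $g\in\R^n$ be independent and standard, with $n\asymp N$. Then w.o.p.
\[
\frac1n\sum_{i=1}^nS_\lambda\bigl(z_i,(Ha)_i,\pm\theta g_i\bigr)\le B(\lambda,\theta,\|a\|)+\delta
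\]
for both signs, all $a\in\R^3$ with $\|a\|\le R$, and all $z$ in the range of $H$ (only $z=0$ in the homogeneous case).
\end{lemma}

A finite sequence of pairs $(r_k,w_k)\in[0,\infty)^2$ is a \emph{$B$-chain} if $r_1=1$, $w_k\le\sqrt{c_k}\,r_k$ for all $k$, and consecutive pairs satisfy
\begin{equation}\label{eq:chain}
\frac{2\theta w_{k+1}}{\sqrt{c_{k+1}}}+\lambda r_{k+1}^2\le\frac{w_k^2}{c_{k+1}}+B(\lambda,\theta,r_k)
\qquad\text{for all }\lambda\in I,\ \theta\ge0.
\end{equation}

\begin{proposition}\label{pro:chain}
Let $B$ be a majorant and $\eps>0$. Then w.o.p., for every $s'\ne s$ there is a $B$-chain such that $|r(v_k(s'))-r_k|\le\eps$ for $k=1,\ldots,L+1$.
\end{proposition}

\noindent\emph{Proof.}
Let $\mathcal R_k$ be the set of vectors $(r_1,\ldots,r_k,w_k)$ arising from $B$-chains of length $k$. The set of such chains is closed, and it is bounded by \eqref{eq:chain} with $\theta=0$, $\lambda=1/2$. So $\mathcal R_k$ is compact. Let $\mathcal E_k(\eps)$ be the event that
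\[
\mathrm{dist}\bigl((r(v_1),\ldots,r(v_k),w(v_k)),\mathcal R_k\bigr)>\eps\quad\text{for some }s'\ne s.
\]
We show by induction on $k$ that $\PP(\mathcal E_k(\eps))$ is exponentially small for every $\eps>0$. For $k=1$ this follows from \eqref{eq:CS}.

Assume the claim for $k$, and fix $\eps$. Since $|\psi_z(\eta)|\le|\eta|$, the operator norm bound gives a constant $R$ such that w.o.p.\ $r(v_j)\le R$ and $r(G^{(j)}v_j/\sqrt{n_j})\le R$ for all $j\le k$ and all $s'$.

\emph{Conditioning.} Condition on the first $k-1$ layers, which determine $x_k$ and $v_1,\ldots,v_k$. Choose a unit vector $e$ with $x_k\in\R e$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. Put $h_1=G^{(k)}e$, and write $b^{(k)}=\tilde\sigma h_0$ with $h_0$ standard and independent of the weights. Then $z_k\in\mathrm{span}(h_0,h_1)$, and $G^{(k)}\Pi$ is independent of $(h_0,h_1)$. Condition also on $h_0$, $h_1$ and $g_{k+1}$.

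For a pair $(s',\eta)$ with $\eta\in\R^{n_{k+1}}$, set $z=z_k/(\sigma^k\tau)$ and $v'=\psi_z(\eta)$. Call the pair \emph{bad} if $r(v_1),\ldots,r(v_k),r(\eta)\le R$ and
\begin{equation}\label{eq:bad}
\mathrm{dist}\bigl((r(v_1),\ldots,r(v_k),r(v'),w(v')),\mathcal R_{k+1}\bigr)>\eps.
\end{equation}
The set of bad pairs is determined by the conditioning, and is a countable union of compact sets. Outside an exponentially unlikely event, $\mathcal E_{k+1}(\eps)$ implies that some bad pair satisfies $G^{(k)}v_k/\sqrt{n_k}=\eta$.

\emph{Comparison.} Apply Lemma~\ref{lem:escape} conditionally to
\[
\mathcal A=\Bigl\{\Bigl(\frac{\Pi v_k}{\sqrt{n_k}},\ \eta-\frac{(e,v_k)h_1}{\sqrt{n_k}}\Bigr):\ (s',\eta)\text{ is bad}\Bigr\}.
\]
The vector $g_k$ has not been used so far, so we may take it as the vector $g$ of that lemma. After averaging over the conditioning, it remains to show that w.o.p.\ no bad pair satisfies
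\begin{equation}\label{eq:aux}
\|\eta-\Delta\|\le\frac{|(g_k,\Pi v_k)|}{\sqrt{n_k}},\qquad
\Delta=\frac{(e,v_k)h_1+\|\Pi v_k\|h}{\sqrt{n_k}},
\end{equation}
where $h$ is a new independent standard vector.

The matrix $H$ with columns $h_0,h_1,h$ is standard and independent of $g_{k+1}$. Its range contains $z$, and $\Delta=Ha$ with $\|a\|=r(v_k)$. From \eqref{eq:aux},
\[
r(\eta-\Delta)\le\sqrt{N/n_{k+1}}\,\bigl(w(v_k)+R\,|(g_k,e)|/\sqrt N\bigr),
\]
and $|(g_k,e)|/\sqrt N$ is w.o.p.\ smaller than any fixed positive number. By the definition of $S_\lambda$,
\[
\pm\frac{2\theta(g_{k+1},v')}{n_{k+1}}+\lambda r(v')^2\le r(\eta-\Delta)^2+
\frac1{n_{k+1}}\sum_iS_\lambda\bigl(z_i,\Delta_i,\pm\theta(g_{k+1})_i\bigr).
\]
Combine these two estimates with Lemma~\ref{lem:ulln} and \eqref{eq:CS}. For fixed $\lambda,\theta$ and $\delta>0$, w.o.p.\ every bad pair obeying \eqref{eq:aux} satisfies
\begin{equation}\label{eq:approx}
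\frac{2\theta w(v')}{\sqrt{c_{k+1}}}+\lambda r(v')^2\le\frac{w(v_k)^2}{c_{k+1}}+B(\lambda,\theta,r(v_k))+\delta,
\qquad w(v')\le\sqrt{c_{k+1}}\,r(v')+\delta,
\end{equation}
and all its norms and overlaps are at most $R'=(\sqrt C+1)R$.

\emph{Compactness.} Consider the compact set of $(r_1,\ldots,r_{k+1},w_k,w_{k+1})\in[0,R']^{k+3}$ for which $(r_1,\ldots,r_{k+1},w_{k+1})$ is at distance at least $\eps$ from $\mathcal R_{k+1}$. No point of this set satisfies all of the following closed conditions: $(r_1,\ldots,r_k,w_k)\in\mathcal R_k$, $w_{k+1}\le\sqrt{c_{k+1}}\,r_{k+1}$, and \eqref{eq:chain}. By the finite intersection property, this remains true if we keep only a suitable finite set of pairs $(\lambda,\theta)$ and allow a suitable error $\delta>0$ in each condition.

Use \eqref{eq:approx} for these finitely many pairs. It follows that, outside an exponentially unlikely event, a bad pair obeying \eqref{eq:aux} can exist only on $\mathcal E_k(\delta)$. The induction hypothesis finishes the proof. \qed

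\subsection{Step 2: The effect of the kink}

For $|\lambda|<1$, denote
\begin{equation}\label{eq:f}
f(\lambda)=\frac12\Bigl(\frac1{1-\lambda}+\frac{\alpha^2}{1-\lambda\alpha^2}\Bigr).
\end{equation}
Then $f(0)=\gamma\in[\frac12,1)$, and $|f(\lambda)-\gamma|\le2\gamma|\lambda|$ for $|\lambda|\le\frac12$.

For the rest of this section we are in the homogeneous case. On $I=(-1,1)$ we use the majorant
\[
B_0(\lambda,\theta,r)=\E S_\lambda(0,\Delta,\zeta),\qquad \Delta=rZ_1,\quad\zeta=\theta Z_2,
\]
where $Z_1,Z_2$ are independent $N(0,1)$ variables. It is homogeneous of degree two in $(\theta,r)$.

\begin{lemma}\label{lem:kink}
For $|\lambda|<1$ we have $B_0(\lambda,\theta,r)\le f(\lambda)(\theta^2+\lambda r^2)$. Moreover, for every $A\ge1$ there is $\kappa_0=\kappa_0(\alpha,A)>0$ such that
\begin{equation}\label{eq:kink}
B_0(0,\theta,r)\le\gamma\theta^2-\kappa_0\,\theta^3/r\qquad\text{if } r>0,\ 0\le\theta\le Ar.
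\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Maximizing in \eqref{eq:S} separately over $\eta\ge0$ and $\eta\le0$ gives
\[
S_\lambda(0,\Delta,\zeta)=-\Delta^2+\max\{U,V\},\qquad
U=\frac{(\zeta+\Delta)_+^2}{1-\lambda},\quad V=\frac{(\alpha\zeta+\Delta)_-^2}{1-\lambda\alpha^2}.
\]
Since $\E U=\frac{\theta^2+r^2}{2(1-\lambda)}$ and $\E V=\frac{\alpha^2\theta^2+r^2}{2(1-\lambda\alpha^2)}$, we obtain
\[
B_0(\lambda,\theta,r)=f(\lambda)(\theta^2+\lambda r^2)-\E\min\{U,V\}.
\]
This proves the first claim. For the second, let $\lambda=0$ and consider the event
\[
1\le Z_2\le2,\qquad\Bigl|rZ_1+\frac{1+\alpha}2\,\theta Z_2\Bigr|\le\frac{1-\alpha}4\,\theta.
\]
On it, $\zeta+\Delta\ge(1-\alpha)\theta/4$ and $\alpha\zeta+\Delta\le-(1-\alpha)\theta/4$, so $\min\{U,V\}\ge(1-\alpha)^2\theta^2/16$. Given $Z_2\in[1,2]$, the event asks $Z_1$ to lie in a subinterval of $[-3A,3A]$ of length $(1-\alpha)\theta/(2r)$. Its probability is therefore at least $\theta/r$ times a positive constant depending on $\alpha$ and $A$. \qed

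\subsection{Step 3: A telescoping estimate}

Given a $B_0$-chain, put $\bar r_k=\gamma^{-(k-1)/2}r_k$ and $\bar w_k=\gamma^{-(k-1)/2}w_k$. For one step of the chain, abbreviate
\[
r=\bar r_k,\qquad\hat r=\bar r_{k+1},\qquad
\omega=\bar w_k/\sqrt{c_{k+1}},\qquad\hat\omega=\bar w_{k+1}/\sqrt{c_{k+1}}.
\]
By homogeneity, \eqref{eq:chain} becomes
\begin{equation}\label{eq:one}
2\theta\sqrt\gamma\,\hat\omega+\lambda\gamma\hat r^2\le\omega^2+B_0(\lambda,\theta,r)
\qquad(|\lambda|<1,\ \theta\ge0).
\end{equation}

\begin{lemma}\label{lem:step}
Inequalities \eqref{eq:one} imply $\hat\omega\le\omega$ and $\hat r^2\le4(\omega^2+r^2)$. If in addition $\omega\le Ar$, where $A\ge1$, then
\begin{align}
r(\omega^2-\hat\omega^2)&\ge\kappa\,\omega^3,\label{eq:decay}\\
\bigl|\sqrt{\hat r}-\sqrt r\bigr|&\le K\bigl(\sqrt\omega-\sqrt{\hat\omega}\bigr),\label{eq:tele}
\end{align}
where $\kappa,K>0$ depend only on $\alpha$ and $A$.
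\end{lemma}

\noindent\emph{Proof.}
The first two claims follow from Lemma~\ref{lem:kink} with $(\lambda,\theta)=(0,\hat\omega/\sqrt\gamma)$ and $(\lambda,\theta)=(\frac12,0)$ respectively. Now let $\omega\le Ar$. If $r=0$, all four numbers vanish, so assume $r>0$. Put $d=\sqrt{\omega^2-\hat\omega^2}$, and fix $\theta=\hat\omega/\sqrt\gamma\le\sqrt2Ar$.

With $\lambda=0$, \eqref{eq:one} and \eqref{eq:kink} give $d^2\ge\kappa_0\hat\omega^3/r$, where $\kappa_0=\kappa_0(\alpha,\sqrt2A)$. If $\hat\omega\ge\omega/2$, this yields \eqref{eq:decay}. Otherwise $d^2\ge\frac34\omega^2\ge\frac3{4A}\omega^3/r$, which also yields \eqref{eq:decay}.

For $|\lambda|\le\frac12$, the first claim of Lemma~\ref{lem:kink} turns \eqref{eq:one} into
\[
\gamma\lambda(\hat r^2-r^2)\le d^2+\Bigl(\frac{f(\lambda)}\gamma-1\Bigr)\hat\omega^2+\lambda(f(\lambda)-\gamma)r^2
\le d^2+2|\lambda|\omega^2+2\lambda^2r^2.
\]
If $d=0$, then $\omega=0$ by \eqref{eq:decay}. Dividing by $|\lambda|$ and letting $\lambda\to0$ from both sides gives $\hat r=r$, as required. If $d>0$, take $\lambda=\pm d/(2Ar)$, which is allowed since $d\le\omega\le Ar$. We get
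\[
\gamma|\hat r^2-r^2|\le(2A+A^{-1})\,rd+2\omega^2.
\]
By \eqref{eq:decay}, $\omega^{3/2}\le d\sqrt{r/\kappa}$, and hence $\omega^2\le\sqrt{A/\kappa}\,rd$. Thus $|\hat r^2-r^2|\le K_1rd$ with $K_1=K_1(\alpha,A)$. Finally,
\[
\bigl|\sqrt{\hat r}-\sqrt r\bigr|\le\frac{|\hat r^2-r^2|}{r^{3/2}}\le K_1\frac{d}{\sqrt r},
\qquad
\sqrt\omega-\sqrt{\hat\omega}\ge\frac{d^2}{4\omega^{3/2}}\ge\frac{\sqrt\kappa}4\,\frac d{\sqrt r}.
\]
These two inequalities give \eqref{eq:tele}. \qed

\emph{Upper bound in (i).} Let $q=\sqrt{c_1/c_*}\ge1$. The sequence $\bar w_k$ is nonincreasing and $\bar w_1\le\sqrt{c_1}$, so $\omega\le q$ at every step. At a step with $\omega>r$, Lemma~\ref{lem:step} gives $\bar r_{k+1}\le3q$. At any other step we can use \eqref{eq:tele} with $A=1$:
\[
\sqrt{\bar r_{k+1}}-\sqrt{\bar r_k}\le K(\alpha,1)\,c_*^{-1/4}\bigl(\sqrt{\bar w_k}-\sqrt{\bar w_{k+1}}\bigr).
\]
To bound a given $\bar r_k$, sum these inequalities starting after the last earlier step of the first kind, or from $\bar r_1=1$ if there is none. We obtain
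\begin{equation}\label{eq:r_bound}
\bar r_k\le\bigl(\sqrt3+K(\alpha,1)\bigr)^2\sqrt{c_1/c_*}\qquad\text{for all }k.
\end{equation}
For an autoencoder $c_1=1$, and $\rho_\ell(s')=\gamma^{-\ell/2}r(v_{\ell+1}(s'))$ when $\|s'\|=1$. Apply Proposition~\ref{pro:chain} with $\eps=\gamma^{L/2}/\sqrt L$. It shows that w.o.p.\ every unit $s'$ has a chain with
\begin{equation}\label{eq:rho}
|\rho_\ell(s')-\bar r_{\ell+1}|\le L^{-1/2}\qquad(1\le\ell\le L).
\end{equation}
Since $\rho_L(s')=\chi^{-L/2}\|\X(s')\|$, the upper bound in \eqref{eq:main_glob} follows.

\emph{Proof of (ii).} The condition $w_k\le\sqrt{c_k}\,r_k$ allows us to take $A=\sqrt{C/c}$ at every step. As long as $\bar w_{k+1}>0$, \eqref{eq:decay} gives
\[
\frac1{\bar w_{k+1}}-\frac1{\bar w_k}\ge\frac{\bar w_k^2-\bar w_{k+1}^2}{2\bar w_k^3}\ge\frac{\kappa}{2\sqrt C\,\bar r_k}.
\]
By \eqref{eq:r_bound}, $\bar w_{\ell+1}\le K_2/\ell$ with $K_2=K_2(\alpha,c,C)$. Summing \eqref{eq:tele} over the remaining steps,
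\[
\bigl|\sqrt{\bar r_{L+1}}-\sqrt{\bar r_{\ell+1}}\bigr|\le Kc^{-1/4}\sqrt{K_2/\ell}.
\]
Together with \eqref{eq:r_bound} and \eqref{eq:rho}, this proves (ii).

\subsection{Step 4: Lower bound}

We choose an input that depends only on $G=G^{(1)}$. Let ${\bf 1}=(1,\ldots,1)\in\R^{n_2}$, $u={\bf 1}/\sqrt{n_2}$ and $y=G^Tu$. The vector $y$ is standard and independent of $(\mathrm{Id}-uu^T)G$. Take $s'=y_+/\|y_+\|\in\R^N_+$, which is well defined w.o.p. Given $y$, the vector $Gs'$ has the law of
\[
h+\bigl(\|y_+\|-(u,h)\bigr)u,\qquad h\text{ standard}.
\]
W.o.p.\ the coefficient of ${\bf 1}$ in the second term is within any given distance of $t=(2c_2)^{-1/2}$. Since $v_2=\phi(Gs')$ and $\phi$ is Lipschitz, $r(v_2)^2$ is w.o.p.\ within any given distance of $\E\phi(t+Z)^2$, where $Z\sim N(0,1)$. The identity $\phi(x)^2=\gamma x^2+\frac{1-\alpha^2}2x|x|$ shows that
\[
\E\phi(t+Z)^2>\gamma(1+t^2).
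\]
For $k\ge2$ the matrix $G^{(k)}$ is independent of $v_k$. So, given $v_k$, the vector $v_{k+1}$ has the law of $r(v_k)\phi(h)$ with $h$ standard, and $r(v_{k+1})^2/r(v_k)^2$ is w.o.p.\ within any given distance of $\gamma$. Hence w.o.p.
\[
\|\X(s')\|^2=\sigma^{2L}r(v_{L+1})^2\ge(1+t^2)\chi^L.
\]
This completes the proof of Theorem~\ref{thm:glob}.

\section{Proof of Theorem~\ref{thm:loc}}

The limit \eqref{eq:main_loc} follows from $\|\J(s)\|\le\Lambda(s)$, the Borel--Cantelli lemma and the next two propositions. Formula \eqref{eq:mu_asymp} is proved in Subsection~\ref{sbsc:asymp}.

\begin{proposition}[Arbitrary perturbations]\label{pro:upper}
For every $\eps>0$, w.o.p.\ $\Lambda(s)\le\sqrt{\mu_L}+\eps$.
\end{proposition}

\begin{proposition}[Infinitesimal perturbations]\label{pro:lower}
Almost surely, $\X$ is differentiable at $s$ for all large $N$, and $\liminf_{N\to\infty}\|\J(s)\|^2\ge\mu_L$.
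\end{proposition}

Both proofs use the following relation between $f$ and $F$. The function $\lambda f(\lambda)$ increases from $0$ to $\infty$ on $[0,1)$, and
\begin{equation}\label{eq:fF}
\lambda f(\lambda)=y\quad\Longrightarrow\quad f(\lambda)=F(y).
\end{equation}
Indeed, substituting $\lambda=y/f$ into \eqref{eq:f} gives $2f^2-(1+\alpha^2)(1+2y)f+2\alpha^2y(1+y)=0$. This quadratic is nonpositive at $f=y$, and $f(\lambda)>y$. So $f(\lambda)$ is its larger root, which is \eqref{eq:F}.

\subsection{Proof of Proposition~\ref{pro:upper}}

\subsubsection{Step 1: A kink is no worse than a random slope}

If $\psi_z$ in \eqref{eq:S} is replaced by a linear function whose slope is $1$ or $\alpha$ with equal probabilities, the expectation becomes $f(\lambda)(\theta^2+\lambda r^2)$. The following inequality shows that a kink, wherever it is placed, cannot increase this value.

\begin{lemma}\label{lem:four}
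For $0\le\lambda<1$ and all real $z,\Delta,\zeta$,
\begin{equation}\label{eq:four}
\frac14\sum_{\epsilon_1,\epsilon_2=\pm1}S_\lambda(\epsilon_1z,\epsilon_1\Delta,\epsilon_2\zeta)\le f(\lambda)(\zeta^2+\lambda\Delta^2).
\end{equation}
Consequently $B(\lambda,\theta,r)=f(\lambda)(\theta^2+\lambda r^2)$ is a majorant on $I=[0,1)$.
\end{lemma}

\noindent\emph{Proof.}
The last statement follows from \eqref{eq:four}, because the four sign changes preserve the law of the triple in \eqref{eq:majorant}.

To prove \eqref{eq:four}, we may assume $z=-b\le0$. For a function $\psi$, let
\[
T_\zeta(\psi)=\sup_\eta\bigl\{2\zeta\psi(\eta)+\lambda\psi(\eta)^2-(\eta-\Delta)^2\bigr\}.
\]
Put $\psi^+=\psi_{-b}$, $\psi^-(\eta)=-\psi_b(-\eta)$ and $l_a(\eta)=a\eta$. Then
\[
S_\lambda(-b,\Delta,\zeta)=T_\zeta(\psi^+),\quad
S_\lambda(b,-\Delta,-\zeta)=T_\zeta(\psi^-),\quad
T_\zeta(l_a)=\frac{(a\zeta+\Delta)^2}{1-\lambda a^2}-\Delta^2 .
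\]
The average of the four numbers $T_{\pm\zeta}(l_1)$, $T_{\pm\zeta}(l_\alpha)$ is the right side of \eqref{eq:four}. So it suffices to prove that $\Gamma(\zeta)+\Gamma(-\zeta)\ge0$, where
\[
\Gamma(\zeta)=T_\zeta(l_1)+T_\zeta(l_\alpha)-T_\zeta(\psi^+)-T_\zeta(\psi^-).
\]

Write $\eta=b+u$ and $D=\Delta-b$. Then $\psi^+(b+u)=\alpha b+\phi(u)$ and $\psi^-(b+u)=b-\phi(-u)$. If $\psi(b+u)=y+au$ on the half-line $\pm u\ge0$, the supremum over that half-line equals $E(y)+Q_a^\pm(y)$, where
\[
E(y)=2\zeta y+\lambda y^2-D^2,\qquad Q_a^\pm(y)=\frac{(a\zeta+a\lambda y+D)_\pm^2}{1-\lambda a^2}.
\]
Therefore
\begin{align*}
T_\zeta(\psi^+)&=E(\alpha b)+\max\{Q_1^+(\alpha b),Q_\alpha^-(\alpha b)\},&
T_\zeta(l_\alpha)&=E(\alpha b)+Q_\alpha^+(\alpha b)+Q_\alpha^-(\alpha b),\\
T_\zeta(\psi^-)&=E(b)+\max\{Q_\alpha^+(b),Q_1^-(b)\},&
T_\zeta(l_1)&=E(b)+Q_1^+(b)+Q_1^-(b).
\end{align*}
Bounding each maximum by the sum, we find
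\begin{align*}
\Gamma(\zeta)&\ge\bigl[Q_1^+(b)-Q_1^+(\alpha b)\bigr]-\bigl[Q_\alpha^+(b)-Q_\alpha^+(\alpha b)\bigr]\\
&=2\lambda\int_{\alpha b}^b\Bigl[\frac{(\zeta+\lambda y+D)_+}{1-\lambda}-\frac{\alpha\,(\alpha\zeta+\alpha\lambda y+D)_+}{1-\lambda\alpha^2}\Bigr]dy.
\end{align*}
The function $(t+x)_++(t-x)_+$ is nondecreasing in $t$ and in $|x|$. We have $\lambda y+D\ge\alpha\lambda y+D$ for $y\ge0$, $|\zeta|\ge|\alpha\zeta|$, and $\frac1{1-\lambda}\ge\frac\alpha{1-\lambda\alpha^2}$. Hence the sum of the integrands for $\zeta$ and $-\zeta$ is nonnegative. \qed

\subsubsection{Step 2: Solving the recursion}

Consider a $B$-chain for this majorant, and fix $m>0$. At step $k$, choose $\lambda\in(0,1)$ with $\lambda f(\lambda)=m/c_{k+1}$, and $\theta=w_{k+1}/(\sqrt{c_{k+1}}f(\lambda))$. Then \eqref{eq:chain} reads
\[
\frac{w_{k+1}^2}{c_{k+1}f(\lambda)}+\lambda r_{k+1}^2\le\frac{w_k^2}{c_{k+1}}+\lambda f(\lambda)r_k^2.
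\]
Multiplying by $c_{k+1}f(\lambda)$ and using \eqref{eq:fF}, we get
\begin{equation}
w_{k+1}^2+mr_{k+1}^2\le F(m/c_{k+1})\,(w_k^2+mr_k^2).
\end{equation}
Since $w_1^2+mr_1^2\le1+m$, every chain satisfies $r_{L+1}^2\le\Psi(m)$ for all $m>0$. Proposition~\ref{pro:chain} and \eqref{eq:Lambda_v} now give Proposition~\ref{pro:upper}.

\subsection{Proof of Proposition~\ref{pro:lower}}

This part uses known methods: the sign symmetry of \cite{HN} and the $S$-transform computation of \cite{PSG}. Only the limiting spectral distribution is needed, because Proposition~\ref{pro:upper} already bounds the largest singular value from above.

\subsubsection{Step 1: The limiting spectral distribution}

The preactivations $z_k$ at $s$ almost surely have no zero coordinates, unless $\alpha=\tilde\sigma=0$ and some layer outputs the zero vector. The latter event has probability at most $\sum_k2^{-n_k}$. Off this event $\X$ is affine near $s$, and $\J(s)=J_L$, where
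\[
J_k=D^{(k)}W^{(k)}\cdots D^{(1)}W^{(1)},\qquad D^{(k)}=\mathrm{diag}\,\phi'(z_k).
\]
If $z_k=0$, we let the diagonal entries of $D^{(k)}$ be new independent variables, uniform on $\{1,\alpha\}$.

Put $M_0=\mathrm{Id}$ and $M_k=(N/n_{k+1})\sigma^{-2k}J_k^TJ_k$. Condition on the first $k-1$ layers, and let $G_i^T$ be the $i$-th row of $G^{(k)}$. Changing the sign of $(G_i,b_i^{(k)})$ preserves its law and the matrix $G_iG_i^T$, and reverses the sign of the $i$-th preactivation. So $d_i=D^{(k)}_{ii}$ is uniform on $\{1,\alpha\}$ and independent of $G_iG_i^T$. It follows that $(M_k)$ has the law of the sequence defined by
\[
M_k=M_{k-1}^{1/2}A_kM_{k-1}^{1/2},\qquad A_k=\frac1{n_{k+1}}\sum_{i=1}^{n_{k+1}}d_i^2\,\xi_i\xi_i^T,
\]
where the $\xi_i\in\R^N$ are standard, and all $d_i,\xi_i$ are independent and drawn anew for each $k$.

By the Marchenko--Pastur theorem \cite{MP}, the spectral distribution of $A_k$ converges almost surely to the compactly supported law $\nu_k$ with $R$-transform
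\[
R_k(x)=\E\frac{d_1^2}{1-xd_1^2/c_{k+1}}=f(x/c_{k+1}).
\]
The $S$-transform of $\nu_k$ at $m$ is $1/R_k(x)$, where $xR_k(x)=m$. By \eqref{eq:fF}, it equals $1/F(m/c_{k+1})$ for small $m>0$.

Independent orthogonally invariant matrices with bounded norms and convergent spectral distributions are almost surely asymptotically free \cite{CS}. Hence the spectral distribution of $M_L$ converges almost surely to $\nu=\nu_1\boxtimes\cdots\boxtimes\nu_L$. This holds however the networks for different $N$ are coupled. Indeed, applying it to independent copies shows, by the second Borel--Cantelli lemma, that the deviation probabilities are summable.

The $S$-transform is multiplicative under $\boxtimes$ \cite{VDN}. In terms of $m(t)=\int\frac{tx}{1-tx}\,d\nu(x)$, this says that
\begin{equation}\label{eq:mgf}
t\,\Psi(m(t))=1\qquad\text{for small }t>0.
\end{equation}

\subsubsection{Step 2: The right edge}

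Let $x_+=\max\mathrm{supp}\,\nu>0$. The function $m(t)$ is positive and real analytic on $(0,1/x_+)$, and $\Psi$ is real analytic on $(0,\infty)$. So \eqref{eq:mgf} holds on all of $(0,1/x_+)$, and $1/t\ge\min\Psi$ there. Letting $t\uparrow1/x_+$, we obtain $x_+\ge\min\Psi$. Consequently, almost surely,
\[
\liminf_{N\to\infty}\|\J(s)\|^2=\sigma^{2L}\liminf_{N\to\infty}\|M_L\|\ge\sigma^{2L}x_+\ge\mu_L.
\]
This proves Proposition~\ref{pro:lower}.

\subsection{The large-depth limit}\label{sbsc:asymp}

Let $\Sigma=p_\alpha\sum_{k=2}^{L+1}c_k^{-1}\asymp L$. By \eqref{eq:F}, $F$ is convex, $F(0)=\gamma$ and $F'(0)=\gamma p_\alpha$. Taylor's formula gives
\[
\gamma^{-L}\Psi(1/\Sigma)=e\Sigma\,(1+O(1/L)).
\]
In the other direction, convexity gives $\gamma^{-L}\Psi(m)\ge m^{-1}\prod_k(1+p_\alpha m/c_k)$ for all $m>0$. For $L\ge2$, the minimizer $m_0$ of the right side solves
\[
\sum_{k=2}^{L+1}\frac{p_\alpha m_0}{c_k+p_\alpha m_0}=1,
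\]
so $m_0=O(1/L)$. The minimum is therefore $m_0^{-1}e^{\Sigma m_0}(1+O(1/L))$, and $m_0^{-1}e^{\Sigma m_0}\ge e\Sigma$. This proves \eqref{eq:mu_asymp} and completes the proof of Theorem~\ref{thm:loc}.

\section{Appendix}

\subsection*{A: Proof of Lemma~\ref{lem:escape}}

By monotone convergence we may assume that $\mathcal A$ is compact. Let $Z\sim N(0,1)$ be independent of $G$. For $(v,y)\in\mathcal A$ and a unit vector $u\in\R^{n'}$, put
\[
P_{(v,y),u}=(Gv,u)+Z\|v\|,\qquad Q_{(v,y),u}=\|v\|(h,u)-(g,v).
\]
The covariance of $P$ minus that of $Q$, at the indices $((v,y),u)$ and $((v',y'),u')$, equals
\[
\bigl(\|v\|\|v'\|-(v,v')\bigr)\bigl(1-(u,u')\bigr).
\]
This is nonnegative, and it vanishes if $v=v'$. Apply Theorem~\ref{thm:gordon} on finite nets with thresholds $(y,u)+t$, $t\in\R$, and refine the nets. We find that
\[
\xi=\min_{\mathcal A}\bigl\{\|Gv-y\|+Z\|v\|\bigr\}\quad\text{stochastically dominates}\quad
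\xi'=\min_{\mathcal A}\bigl\{\bigl\|\|v\|h-y\bigr\|-(g,v)\bigr\}.
\]
If $Gv=y$ for some $(v,y)\in\mathcal A$, and $Z\le0$, then $\xi\le0$. Hence
\[
\tfrac12\PP\{\exists(v,y)\in\mathcal A:Gv=y\}\le\PP\{\xi\le0\}\le\PP\{\xi'\le0\},
\]
which is the claim.

\subsection*{B: Proof of Lemma~\ref{lem:ulln}}

Since $|\psi_z(\eta)|\le|\eta|$, comparison with $\eta=0$ shows that the supremum in \eqref{eq:S} is attained for $|\eta|\le2(|\zeta|+|\Delta|)/(1-|\lambda|)$. Thus $S_\lambda$ is continuous, and $|S_\lambda(z,\Delta,\zeta)|\le C_\lambda(\Delta^2+\zeta^2)$. For $|\eta|\le|z|$, the value $\psi_z(\eta)$ depends on $z$ only through its sign. So $S_\lambda$ extends continuously to $z=\pm\infty$.

By symmetry it suffices to treat the plus sign. Let $H_i$ be the $i$-th row of $H$. Let $t=(\ell,u,a)$ range over the compact set $[0,\infty]\times\mathbb S^2\times\{\|a\|\le R\}$, with $\ell=0$ in the homogeneous case. Define
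\[
Y_i(t)=S_\lambda\bigl(\ell\,(H_i,u),(H_i,a),\theta g_i\bigr)-B(\lambda,\theta,\|a\|),
\]
with the convention $\infty\cdot0=0$. Then $\sup_t|Y_i(t)|$ is at most a constant times $1+\|H_i\|^2+g_i^2$, which is subexponential. For each fixed $t$, the function $Y_i$ is almost surely continuous at $t$, because $(H_i,u)\ne0$ almost surely. Also $\E Y_i(t)\le0$, by \eqref{eq:majorant} for finite $\ell$ and by dominated convergence for $\ell=\infty$.

By dominated convergence again, each $t$ has a neighborhood $\mathcal U$ with $\E\sup_{\mathcal U}Y_i\le\delta/2$. Cover the parameter set by finitely many such neighborhoods. For each of them, Chernoff's bound gives $n^{-1}\sum_i\sup_{\mathcal U}Y_i\le\delta$ w.o.p. The lemma follows.

\subsection*{C: Proof of Corollary~\ref{cor:unif}}

By homogeneity, assume $\chi=1$. For a block $\mathcal B$ of consecutive layers, let $Y=\sup_{r(x)=1}r(\mathcal B(x))$. Proposition~\ref{pro:chain} and \eqref{eq:r_bound} provide $K=K(\alpha,c,C)\ge1$ such that $Y\le K$ w.o.p., for any block of fixed length with convergent width ratios.

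Choose $L_0$ with $K\le e^{\eps L_0/4}$. Cut the network into at most $L/L_0$ blocks with lengths in $[L_0,2L_0)$. Their norms $Y_j$ are independent, and $\|\X\|_{\R^N}\le\prod_jY_j$.

There are $\delta>0$ and $N_0$ such that $\PP\{Y_j>K\}\le e^{-\delta N}$ for $N\ge N_0$, uniformly over all these lengths and all allowed widths. Otherwise we could extract a sequence of counterexamples with fixed length and convergent width ratios, contradicting the first paragraph. The operator norm bound gives $\E Y_j^N\le K_3^N$ with $K_3=K_3(L_0,c,C)$.

For small enough $t\in(0,\frac12]$, the Cauchy--Schwarz and Jensen inequalities now yield
\[
\E Y_j^{tN}\le K^{tN}+e^{-\delta N/2}K_3^{tN}\le2K^{tN}\le e^{\eps L_0tN/2},
\]
after increasing $N_0$ if necessary. By independence and Markov's inequality,
\[
\PP\bigl\{\|\X\|_{\R^N}>e^{\eps L}\bigr\}\le e^{-\eps tNL}\prod_j\E Y_j^{tN}\le e^{-\eps tNL/2}.
\]
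This proves the corollary with $\tilde c=\eps t/2$.

\end{document}
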